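# Domination in Matching Pennies against Committees of Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated Matching Pennies when Player II is a committee of finite automata. Each member watches Player I and votes, and the vote count determines the committee's action. We ask when a randomized polynomial-time Player I can dominate such committees and converge in a number of rounds polynomial in the members' total size. He can whenever the voting rules have prime-power periods of bounded size. If polynomial-size branching programs compute pseudorandom functions, he can in no other case. The proof also gives matching vector families modulo 6 of superpolynomial size with only two nonzero inner products.

## 1 Introduction

Suppose Player I plays Matching Pennies again and again, trying each time to match the coin shown by Player II. Player II is a committee. Each member is a finite automaton that follows Player I's actions and casts a secret ballot. A fixed rule turns the vote count into heads or tails.

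Fortnow and Whang [FW94] showed that against a single unknown automaton Player I can learn to win in polynomial time and a polynomial number of rounds. A committee is itself a finite automaton, so their theorem applies to it. But $k$ members with $n$ states each may have $n^k$ joint states, and the guarantee becomes exponential.

Their definition of convergence allows any measure of the size of a strategy, and the natural size of this committee is $kn$. For which voting rules does their theorem survive under that measure?

We answer this question, allowing Player I to randomize (Theorem 3.1). He succeeds if the rule depends only on the vote count modulo a prime power of bounded size. Under a standard cryptographic assumption he fails for every other family of rules. Thus he can beat a committee that tests whether the count is divisible by 4, 5 or 7. Under the assumption he cannot beat one that tests divisibility by 6, or one that decides by majority. Failure here means that polynomially many rounds do not bring his rate of losses below some inverse polynomial.

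Each direction presents a difficulty. For a prime-power period the committee is a linear automaton of polynomial dimension over a finite field. Such automata can be learned from membership and equivalence queries [BV96, BBB+00], but a query restarts the automaton and Player I cannot restart the game. Rivest and Schapire [RS93] use homing sequences to learn finite automata without restarts, at a cost that grows with the length of the counterexamples. In our game a counterexample is an entire winning streak. It may be exponentially long, and examining it may cost more than it earned.

We instead scatter short random tests through ordinary play, so that the play itself becomes a homing sequence. Occasional replays then tell Player I what every test would have shown at a randomly chosen past round. This beats every linear automaton over a fixed prime field with polynomial convergence (Theorem 3.2).

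For the negative direction we build on Angluin and Kharitonov [AK95], who showed that intersections of automata are cryptographically hard to learn with membership queries. As in their work, one automaton computes on many copies of an input while others check the copies. Our committee must also supply its own challenges, and must combine the checks using the one rule it is given.

For divisibility by 6, the polynomial for OR of Barrington, Beigel and Rudich [BBR94] combines the checks. For a rule such as "the count is 0, 1 or 2 modulo 6" that polynomial takes too many values. We construct one of sublinear degree that takes only two nonzero values (Theorem 3.3). It also reduces the number of nonzero residues in Grolmusz's matching vector families [Gro00] from three to two, while keeping their size superpolynomial (Corollary 3.4).

Freund et al. [FKM+95] continued the work of Fortnow and Whang with other games and opponents, including opponents that consult recent history or summary statistics. Neyman [Ney97] studies play against automata without limiting computation time. Budinich and Fortnow [BF11] and Hubáček, Naor and Ullman [HNU16] relate pseudorandomness to Matching Pennies between general efficient players. We know of no earlier result on efficiently dominating committees.

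## 2 Definitions and Preliminaries

Both players have actions 0 and 1. Player I *wins* a round if the actions agree and *loses* it otherwise. We write $[P]$ for the 0–1 indicator of a statement $P$, and $\epsilon$ for the empty word.

### 2.1 Committees

A *rule* for $k\ge1$ voters is a function $g:\{0,\dots,k\}\to\{0,1\}$. A positive integer $q$ is a *period* of $g$ if $g(i)=g(i+q)$ whenever $0\le i\le k-q$. In particular every $q>k$ is a period.

A *committee* consists of a rule $g$ and $k$ deterministic finite automata, its *members*. Each state of a member carries a vote, 0 or 1. In each round the committee plays $g$ of the sum of the votes. Each member then changes state according to Player I's action. The *size* of the committee is the total number of states of its members.

Player I sees the committee's past actions. He is not told the votes, the members, the rule or the size.

### 2.2 Bounding time and rounds

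A *randomized polynomial-time strategy* is a probabilistic machine that spends time polynomial in $t$ on round $t$. It may keep its memory between rounds.

A set $\mathcal R$ of rules is *beatable* if there are such a strategy and a constant $C$ with the following property. Against every committee of size $s$ with a rule in $\mathcal R$, for all $0<\alpha\le 1/2$ and $t\ge(s/\alpha)^C$, the expected fraction of losses in the first $t$ rounds is at most $\alpha$.

This is domination with polynomial convergence in the sense of [FW94], for our measure of size. In particular the expected fractions of losses at the times $t=2^i$ have a finite sum, so the limit of the means payoff is almost surely optimal.

### 2.3 Linear strategies and polynomials

A strategy of Player II is *linear of dimension $n$ over $\mathbb F_p$* if there are a row vector $v_0\in\mathbb F_p^n$, matrices $M_0,M_1$ and a linear functional $\gamma$ as follows. After Player I has played the word $x=a_1\cdots a_t$, Player II plays
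$$\gamma(v_0M_x)\in\{0,1\},\qquad\text{where } M_x=M_{a_1}\cdots M_{a_t}.$$
We call $v_0M_x$ the *state*.

For a function $f$ on $\{0,1\}^j$, let $\deg_p f$ be the degree of the multilinear polynomial representing it over $\mathbb F_p$. The following fact is standard.

**Lemma 2.1** *If a rule $g$ has a period $q$ that is a power of the prime $p$, then $\deg_p g(y_1+\dots+y_k)<q$.*

**Proof:** By Lucas' theorem the functions $w\mapsto\binom wi \bmod p$, for $0\le i<q$, have period $q$. Their values at $0,\dots,q-1$ form a unitriangular matrix, so they span all functions of period $q$. On Boolean inputs $\binom{y_1+\dots+y_k}{i}$ is the $i$th elementary symmetric polynomial. □

### 2.4 Pseudorandom functions

Our negative results about games use the following.

**Assumption P** *There are a constant $c\ge1$ and, for each $\kappa$, a distribution on functions $F:\{0,1\}^\kappa\to\{0,1\}$ with two properties. For large $\kappa$ every such $F$ has a branching program with at most $\kappa^c$ nodes. No probabilistic oracle machine running in time polynomial in $\kappa$ distinguishes $F$ from a uniformly random function with nonnegligible advantage.*

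Pseudorandom functions in $\mathrm{NC}^1$ suffice. Naor and Reingold [NR04] construct them from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

## 3 Main Results

Our main theorem classifies all sets of rules.

**Theorem 3.1** *Let $\mathcal R$ be a set of rules.*

1. *If there is a $Q$ such that every rule in $\mathcal R$ has a prime-power period at most $Q$, then $\mathcal R$ is beatable.*
2. *If there is no such $Q$ and Assumption P holds, then $\mathcal R$ is not beatable.*

A nonconstant monotone rule for $k$ voters has no period below $k+1$. So majority and unanimity, for unbounded $k$, fall under the second part. The rules "$M$ divides the count", for fixed $M\ge2$ and all $k$, fall under the first part exactly when $M$ is a prime power.

The obstacle in the second part is purely computational. There are $2^{O(s\log s)}$ committees of size at most $s$. With unlimited time, Player I can follow the majority of those still consistent with the history and lose only $O(s\log s)$ rounds.

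The first part comes from a more general theorem, which needs no assumption.

**Theorem 3.2** *For every finite set $\Pi$ of primes there is a randomized polynomial-time strategy with the following property. Against every linear strategy of dimension $n$ over $\mathbb F_p$ with $p\in\Pi$, its expected number of losses in the first $t$ rounds is $O(n^{38}+t^{37/38})$. The constant depends only on $\Pi$.*

We have not tried to optimize the exponents.

The second part needs two functions of low degree, over different fields, that differ at exactly one point. This result is also unconditional.

**Theorem 3.3** *Fix distinct primes $p$ and $p'$. For every $j$ there are $f,f':\{0,1\}^j\to\{0,1\}$ such that*

1. *$f(0)=1$ and $f'(0)=0$,*
2. *$f(y)=f'(y)$ for all $y\ne0$, and*
3. *$\deg_p f$ and $\deg_{p'}f'$ are $O(j^{4/5})$.*

**Corollary 3.4** *For every $j\ge2$ there are $j^j$ pairs of vectors $a_x,b_x\in\mathbb Z_6^n$, with $n=j^{O(j^{4/5})}$, such that $a_x\cdot b_x=0$ and $a_x\cdot b_{x'}\in\{3,4\}$ whenever $x\ne x'$.*

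Families with three inner products, counting zero, are called 3-restricted matching vector families. Aggarwal and Obremski [AO26] and Saraogi [Sar26] prove subexponential upper bounds on their size. Grolmusz's families modulo 6 are larger than ours but have four inner products. We know of no earlier 3-restricted family of superpolynomial size for a fixed modulus.

Finally, one could let the members hear the actions of both players. This gives a single automaton nothing, since it knows its own actions. It gives a committee a great deal, even one that votes by parity.

**Theorem 3.5** *Suppose Assumption P holds and members may change state according to both players' actions. Then no infinite set of nonconstant rules is beatable.*

## 4 Proofs of Main Theorems

**Proof of Theorem 3.2:** For now suppose that Player I knows $p$ and a power of two $m\ge\max(n,2)$. We describe a routine that lasts $m^{38}$ rounds and loses $O(m^{37})$ of them in expectation, whatever state Player II is in when it begins.

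For a word $u$ define the linear functional $\varphi_u(v)=\gamma(vM_u)$. To *test* $u$, Player I plays $u$ followed by 0. If the test begins in state $v$, then Player II's action in its last round is $\varphi_u(v)$.

Player I keeps a set $E$ of words and a subspace $Z\subseteq\mathbb F_p^U$, where
$$U=\{\epsilon\}\cup\{ae: a\in\{0,1\},\ e\in E\}.$$
The *profile* of a vector $v$ is $(\varphi_u(v))_{u\in U}$. The space $Z$ is meant to contain the profiles of most states that occur. Describing states by the outcomes of tests follows Rivest and Schapire [RS94].

A *day* has $m^{14}$ rounds, a *week* has $m^{17}$ days, and a *stage* has $m^3$ weeks. The routine, given in Figure 1, runs for $m^4$ stages.

---

**START:** Set $E=\emptyset$ and $Z=\{0\}$. The pool of jobs is empty. A job is a pair consisting of a past round, called a *mark*, and a word $u\in U$.

**DAY:** Select at most one job, each job in the pool having probability $m^{-6}$.

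- If a job is selected, let $x$ be the word stored with its mark and let $u$ be its test word. Play $x$ and then test $u$. Record with the job the vector $r_i$ of Player II's actions during $x$ and the outcome $o_i$ of the test. This is a *replay day*.
- Otherwise, call a round of the day *open* if no earlier test is still in progress and it is not among the day's last $m+1$ rounds. In each open round begin at most one test, each $u\in U$ having probability $m^{-4}$.

In every round whose action is not prescribed above, play the forecast defined in the text, or 0 if the forecast is not in $\{0,1\}$.

**END OF WEEK:** Choose a round of the week uniformly at random. If it was open, make it a mark. Store with it the word $x$ that Player I played on its day before that round, and the vector $r$ of Player II's actions during $x$. Add a job for this mark and each $u\in U$.

**END OF STAGE:** A mark is *solved* if, for each $u\in U$, its vector $r$ is a linear combination $\sum c_ir_i$ of the vectors recorded with the corresponding job. Its *reading* is then the vector in $\mathbb F_p^U$ whose coordinate $u$ is $\sum c_io_i$, for any one such combination.

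Replace $Z$ by the span of $Z$ and the readings. If some $w\in Z$ now vanishes on $E$ and has $w_u\ne0$ for some $u$, add one such $u$ to $E$ (unless $|E|=m$) and reset $Z$ to $\{0\}$. Discard all marks and jobs.

*Figure 1: The routine for a prime $p$ and a bound $m$.*

---

At all times $E\subseteq U$ and $|E|\le m$, and the words of $U$ have length at most $|E|$. Thus $|U|\le3m$, the pool holds at most $3m^4$ jobs, and every test or replay finishes within its day. During a stage $E$ and $Z$ are fixed, and restriction to the coordinates in $E$ is injective on $Z$.

We now define the forecasts. At the start of a stage choose a linear map $\Lambda:\mathbb F_p^E\to\mathbb F_p^U$ with $\Lambda(w|_E)=w$ for all $w\in Z$. For $\theta\in\mathbb F_p^E$ put
$$\mathrm{out}(\theta)=\Lambda(\theta)_\epsilon,\qquad \mathrm{next}_a(\theta)=(\Lambda(\theta)_{ae})_{e\in E}.$$
Keep an affine subspace $A$, equal to $\mathbb F_p^E$ at the start of the stage. The forecast is $\mathrm{out}(\theta)$ for any one $\theta\in A$. After every round, with actions $a$ for Player I and $b$ for Player II, replace $A$ by
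$$\{\mathrm{next}_a(\theta):\theta\in A,\ \mathrm{out}(\theta)=b\}.$$
If this set is empty, *restart* with $A=\mathbb F_p^E$. Each round takes time polynomial in $m$.

Call a round *faulty* if the profile of Player II's state in that round is not in $Z$.

**Lemma 4.1** *An interval of a stage that contains no faulty round contains at most $2m+1$ wrong forecasts.*

**Proof:** Between restarts the dimension of $A$ never increases. A wrong forecast either lowers it or causes a restart. So there are at most $m+1$ wrong forecasts up to and including the first restart in the interval.

For a state $v$ let $\theta(v)=(\varphi_e(v))_{e\in E}$. In a round that is not faulty, $\Lambda(\theta(v))$ is the profile of $v$. Hence $\mathrm{out}(\theta(v))=\gamma(v)$ and $\mathrm{next}_a(\theta(v))=\theta(vM_a)$. After a restart $A$ contains $\theta(v)$ for the current state $v$, and this remains true for the rest of the interval. There is then no further restart, and there are at most $m$ further wrong forecasts. □

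We next bound the number of faulty rounds. For a word $x$ let
$$R(x)=\mathrm{span}\{\varphi_{x'}:x'\text{ is a proper prefix of }x\}.$$
An open round, preceded on its day by the word $x$, is *blind* if $\varphi_{xu}\notin R(x)$ for some $u\in U$.

For a job $J$, let $V_J$ be the span of the states in which its replay days so far began. A day is *new* if it begins in a state outside $V_J$ for some job $J$ then in the pool.

An *accident* is the choice of a mark that is blind or lies in a new day. These notions occur only in the analysis, and Player I need not recognize them.

**Lemma 4.2** *The probability of an accident during the routine is at most $4m^{-2}$.*

**Proof:** In a blind round, with conditional probability at least $m^{-4}$, Player I begins a test $u$ with $\varphi_{xu}\notin R(x)$. Then $R(xu0)$ strictly contains $R(x)$. This can happen at most $n\le m$ times in a day, so a day has at most $m^5$ blind rounds in expectation. The round chosen in a given week is therefore blind with probability at most $m^{-9}$. The $m^7$ weeks together contribute at most $m^{-2}$.

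On a new day, with conditional probability at least $m^{-6}$, Player I selects a job $J$ for which $V_J$ grows. This can happen at most $3m^4n\le3m^5$ times in a stage, so a stage has at most $3m^{11}$ new days in expectation. Given the play of a week, each of its days contains the chosen round with probability $m^{-17}$. The $m^4$ stages together contribute at most $3m^{-2}$. □

**Lemma 4.3** *If there is no accident, the routine makes $O(m^5)$ faulty marks.*

**Proof:** First we show that readings are correct. Consider a solved mark with word $x$, whose day began in state $v$. Since the mark is not blind, $\varphi_{xu}$ is a linear combination of the functionals $\varphi_{x'}$ for proper prefixes $x'$ of $x$. Let $\beta$ be the vector of coefficients. Every replay for this mark and $u$ has $o_i=\beta\cdot r_i$. Hence
$$\sum_i c_io_i=\beta\cdot r=\varphi_{xu}(v)=\varphi_u(vM_x).$$
So the reading is the profile of the state in the marked round.

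It follows that every element of $Z$ is the profile of some vector. If $w\in Z$ vanishes on $E$ and $w_u\ne0$, then $\varphi_u$ is outside the span of the $\varphi_e$ with $e\in E$. These functionals thus stay independent as $E$ grows, and the limit $|E|\le m$ never prevents an addition.

Now suppose that a stage has $n+1$ faulty marks. Let $v_1,\dots,v_{n+1}$ be the states in which their days began, in order of time. These vectors are dependent, so some $v_i$ lies in the span of $v_{i+1},\dots,v_{n+1}$.

Let $J$ be any job of the $i$th of these marks. It was in the pool on the days of the later marks, and those days were not new. So at the end of the stage $V_J$ contains $v_{i+1},\dots,v_{n+1}$, and therefore $v_i$. Player II's response to a fixed word is linear in the starting state. Thus the $i$th mark is solved. Since it is faulty, its reading is outside $Z$.

Such a stage therefore increases the pair $(|E|,\dim Z)$ lexicographically, and no stage decreases it. Between stages both entries lie between 0 and $m$. So there are at most $(m+1)^2$ such stages, each with at most $m^3$ marks. Each of the other stages has at most $m$ faulty marks. The total is at most $(m+1)^2m^3+m^5$. □

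There are at most $m^7$ marks in all, so by Lemmas 4.2 and 4.3 the expected number of faulty marks is $O(m^5)$. Given the play of a week, each of its open rounds is marked with probability $m^{-31}$. Hence the expected number of faulty open rounds is $O(m^{36})$.

A day is a replay day with probability at most $3m^{-2}$. Tests on the other days occupy an expected fraction at most $3m\cdot m^{-4}(m+1)$ of the rounds. So replay days, tests and the last $m+1$ rounds of each day together take $O(m^{36})$ rounds in expectation. This includes every round that is not open.

The expected number of faulty rounds is therefore $O(m^{36})$. The faulty rounds and the stage boundaries cut the remaining rounds into intervals, and Lemma 4.1 gives $O(m^{37})$ wrong forecasts in expectation. Player I loses only when the forecast is wrong or he does not play it. So his expected number of losses is at most $c_0m^{37}$, for an absolute integer constant $c_0$.

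It remains to remove the knowledge of $p$ and $m$. For $m=2,4,8,\dots$ Player I plays a phase of $m^{38}$ rounds. In it he runs the routine with some prime of $\Pi$. Whenever the current attempt has lost $2c_0m^{37}$ rounds, he begins the routine afresh with the next prime in cyclic order.

If $m\ge n$, Markov's inequality shows that each attempt with the correct prime is abandoned with conditional probability at most $1/2$. The phase then has at most $2|\Pi|$ attempts in expectation, and so $O(m^{37})$ expected losses. The phases with $m<n$ last $O(n^{38})$ rounds in all. A phase begun by round $t$ has $(m/2)^{38}\le t$. Summing over the phases gives the bound on losses, and the same inequality gives polynomial time. □ (Theorem 3.2)

**Proof of Theorem 3.3:** Fix an integer $c$ with $p^c\ge p'$. By setting surplus variables to zero, it suffices to achieve degree $O(h^4)$ when $j=ch^5$.

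Arrange the variables in $ch^3$ rows of length $h^2$. Let $P$ and $P'$ be the least powers of $p$ and $p'$ that exceed $h$. Put
$$a_i=[P\text{ does not divide the sum of row }i],\qquad b_i=[P'\text{ does not divide the sum of row }i].$$
Since $PP'>h^2$, we have $y=0$ exactly when $a=0$ and $b=0$. This step is the idea of [BBR94]. By Lemma 2.1, $\deg_pa_i$ and $\deg_{p'}b_i$ are $O(h)$.

We will write $[a=0]$ as a long sum modulo $p$ whose terms have very low degree modulo $p'$. We will then switch off all but a few terms whenever $b\ne0$.

Divide the rows into $h^2$ groups of $ch$ rows. Let $\eta_l$ be the OR of the $a_i$ in group $l$. It depends on $ch^3$ variables, so $\deg_{p'}\eta_l\le ch^3$. For $\omega\in\mathbb F_{p'}^{h^2}$ define the integer
$$T_\omega=[\omega\cdot\eta=0]-[\omega\cdot\eta=1],$$
where the inner products are taken in $\mathbb F_{p'}$. If $\eta\ne0$, then $\omega\cdot\eta$ takes each value equally often as $\omega$ varies. Hence
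$$\sum_\omega T_\omega=(p')^{h^2}\,[a=0].\tag{1}$$

Let $e=ch^2$. Cut the $ch^3$ bits of $b$ into $h$ strings of length $e$. Using a fixed basis over $\mathbb F_p$, read these strings as elements of $\mathbb F_{p^e}$, and take them as the coefficients of a polynomial $B_b(X)$ of degree less than $h$. Since $p^e\ge(p')^{h^2}$, we can choose distinct points $\xi_\omega\in\mathbb F_{p^e}$. Put
$$S_\omega=[B_b(\xi_\omega)=0].$$
If $b=0$, every $S_\omega$ is 1. If $b\ne0$, fewer than $h$ of them are 1. Define
$$f=\Big[\sum_\omega T_\omega S_\omega\not\equiv0\pmod p\Big],\qquad f'=f\cdot[b\ne0].$$

When $b\ne0$ the two functions agree. When $b=0$ we have $f'=0$, and by Equation (1), $f=[a=0]=[y=0]$. This proves the first two claims.

Consider $\deg_pf$. Each $T_\omega$ is a function of the $ch^3$ bits $a_i$, so $\deg_pT_\omega=O(h^4)$. Each $S_\omega$ is the indicator of $e$ linear equations over $\mathbb F_p$ in the bits $b_i$, so it has degree at most $(p-1)e$ in those bits. Each $b_i$ depends on $h^2$ variables, so $\deg_pS_\omega=O(h^4)$. Finally $f\equiv(\sum_\omega T_\omega S_\omega)^{p-1}\pmod p$, which gives $\deg_pf=O(h^4)$.

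For $\deg_{p'}f'$, sum over the possible nonzero values $\beta$ of $b$:
$$f'=\sum_{\beta\ne0}[b=\beta]\cdot\Big[\sum_{\omega:\,B_\beta(\xi_\omega)=0}T_\omega\not\equiv0\pmod p\Big].$$
The first factor is a product of $ch^3$ functions, each of degree $O(h)$ over $\mathbb F_{p'}$. The second is a function of fewer than $h$ field elements $\omega\cdot\eta$, so it is a polynomial of degree at most $(p'-1)h$ in them. Each of these has degree at most $ch^3$ in $y$. Thus $\deg_{p'}f'=O(h^4)$. □ (Theorem 3.3)

**Proof of Corollary 3.4:** Take $p=2$ and $p'=3$. Chinese remaindering of coefficients gives a multilinear polynomial $W$ over $\mathbb Z_6$, of degree $d=O(j^{4/5})$, with $W\equiv1-f\pmod2$ and $W\equiv f'\pmod3$. Then $W(0)=0$, and $W(y)\in\{3,4\}$ for Boolean $y\ne0$.

We finish as in [Gro00]. For $x,x'\in\{1,\dots,j\}^j$ set $y_i=[x_i\ne x_i']$. For fixed $x'$, the value $W(y)$ is a linear combination of the at most $j^{2d}$ indicators that $x$ takes specified values in $d$ specified positions. Let $a_x$ list these indicators and let $b_{x'}$ list the coefficients. □

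**Proof of Theorem 3.1:** For the first part, take a committee of size $s$ whose rule has a period $q\le Q$ that is a power of $p$. Make one coordinate for each set of fewer than $q$ members together with a choice of one state for each of them. There are at most $(s+1)^Q$ coordinates. Give a coordinate the value 1 if those members are in those states, and 0 otherwise.

An action of Player I sends each such tuple of states to its successor, so this vector evolves linearly. By Lemma 2.1 the committee's action is a linear functional of it over $\mathbb F_p$. Now apply Theorem 3.2 with $\Pi$ the set of primes up to $Q$. The expected fraction of losses is $O((s+1)^{38Q}/t+t^{-1/38})$, so $\mathcal R$ is beatable.

For the second part we need one definition. A rule $g$ for $k\ge j$ voters has a *$(j,d)$-veto* if there are Boolean functions $\nu_1,\dots,\nu_k$ of bits $y_1,\dots,y_j,z$, each depending on at most $d$ of them, such that
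$$G(y,z)=g\big(\nu_1(y,z)+\dots+\nu_k(y,z)\big)$$
satisfies $G(y,0)\ne G(y,1)$ exactly when $y=0$. In other words, the outcome reveals $z$ unless some $y_i$ objects.

**Lemma 4.4** *Suppose Assumption P holds and $\mathcal R$ is beatable. Then there is a constant $C'$ such that $j\le C'(d+3)$ whenever a rule in $\mathcal R$ has a $(j,d)$-veto.*

**Proof:** Fix a strategy and a constant $C$ that show $\mathcal R$ beatable. Fix $g$, $k$, $j$, $d$ and the veto. We may take the constant $c$ of Assumption P to be an integer. Let $\kappa$ be a large power of two, and let $F$ be one of the functions on $\kappa$ bits given by the assumption.

Choose distinct primes $p_1,\dots,p_j$ between $\kappa$ and $2\kappa$. Divide $\kappa$ bit positions into $j$ nearly equal fields. Let $x_b\in\{0,1\}^\kappa$ hold $b\bmod p_i$ in binary in field $i$. The strings $x_b$ for $0\le b<\kappa^j$ are distinct.

The committee plays in blocks of $L=\kappa^{c+1}+1$ rounds. In block $b$ it first announces $\kappa^c$ copies of $x_b$. Let $y_i=1$ if Player I loses a round of this block devoted to field $i$, and $y_i=0$ otherwise. An automaton, which we call *clock $i$*, keeps track of the position in the block, of $b\bmod p_i$, and of $y_i$.

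Another automaton, the *evaluator*, keeps the position in the block and a node of the branching program for $F$. It starts each block at the source. When the position within the current copy is the variable queried at that node, it follows the edge given by Player I's action. It advances at least once per copy until it reaches a sink, whose label we call $z$. If $y=0$, then Player I has copied every announced bit, and so $z=F(x_b)$.

In the last round of the block the committee plays $G(y,z)$.

We check that a small committee with rule $g$ can play this way. Each clock and the evaluator have at most $\kappa^{c_1}$ states, where $c_1=2c+3$. Member $i$ runs the evaluator, the clocks needed for $\nu_i$, and also clock $i$ if $i\le j$. In the last round of a block it votes $\nu_i(y,z)$.

For the announcements choose $B$ with $g(B)\ne g(B+1)$, which exists because $g$ is not constant. In a round devoted to field $i$, a fixed set of $B$ members other than $i$ vote 1 and the other members besides $i$ vote 0. Member $i$ is then decisive and produces the required bit. The size of the committee is $s\le k\kappa^{c_1(d+2)}$.

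Given an oracle $H$, we can simulate $\kappa^j$ blocks of play in time polynomial in $\kappa$. We end block $b$ with $G(0,H(x_b))$ if $y=0$, and with $G(y,0)$ otherwise. If $H=F$, the veto property makes this exactly the play against the committee.

If $H$ is uniformly random, each block contains a loss with probability at least $1/2$. Indeed, either $y\ne0$ and Player I has already lost, or the last action is a fresh random bit. Consider the distinguisher that picks a uniformly random block and reports whether it contains a loss. By Assumption P, for large $\kappa$ some $F$ causes at least $\kappa^j/3$ expected losses in the first $t=\kappa^jL$ rounds.

The expected fraction of losses thus exceeds $\alpha=1/(4L)$, and we must have $t<(s/\alpha)^C$. For large $\kappa$ this gives
$$\kappa^j<\big(4Lk\,\kappa^{c_1(d+2)}\big)^C\le\kappa^{Cc_1(d+3)}.$$
Take $C'=Cc_1$. □

We now find vetoes. Rules with no short period yield to the window argument of Morse and Hedlund [MH38].

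**Lemma 4.5** *A rule with no period at most $2^j+j$ has a $(j,1)$-veto.*

**Proof:** Since $k+1$ is a period, $k\ge2^j+j$. Two of the strings $g(i)\cdots g(i+j-1)$ with $0\le i\le2^j$ are equal. Let $D\le2^j$ be the distance between their starting points. The equation $g(i)=g(i+D)$ holds for $j$ consecutive values of $i$. Since $D$ is not a period, it fails somewhere to their left or to their right.

In the first case let $a$ be the nearest failure on the left. Then $a+D+j\le k$, and
$$g(a)\ne g(a+D),\qquad g(a+i)=g(a+D+i)\quad\text{for }1\le i\le j.$$
Let $a$ voters vote 1, let $D$ voters vote $z$, let one voter vote each $y_i$, and let the rest vote 0. This is a $(j,1)$-veto.

In the second case apply the same argument to the rule $i\mapsto g(k-i)$ and complement every vote. □

**Lemma 4.6** *Let $g:\mathbb Z\to\{0,1\}$ be periodic with no prime-power period. For every $j$ and all sufficiently large $k$, its restriction to $\{0,\dots,k\}$ has a $(j,O(j^{4/5}))$-veto. The implied constant depends only on $g$.*

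**Proof:** Let $M$ be a period. View $g$ as a function on $\mathbb Z_M=\prod_i\mathbb Z_{q_i}$, where the $q_i$ are powers of distinct primes. Call direction $i$ *active* at a point if $g$ is not constant on the line through that point obtained by varying coordinate $i$.

We claim that some point has two active directions. Suppose not. Since $g$ is not constant, some line, say in direction $i$, is nonconstant. No other direction is active at any of its points. So translating the line in another direction preserves its values, and the translate is again nonconstant. Repeating this, we find that $g$ depends only on coordinate $i$. Then $q_i$ is a period, a contradiction.

Thus there are two distinct factors $q,q'$ among the $q_i$, an integer $x$, a multiple $\lambda$ of $M/q$, and a multiple $\lambda'$ of $M/q'$ with
$$g(x+\lambda)=g(x+\lambda')\ne g(x).$$
The equality holds because $g$ takes only two values.

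Let $p$ and $p'$ be the primes dividing $q$ and $q'$, and take $f,f'$ from Theorem 3.3. Lift the polynomial for $f$ over $\mathbb F_p$ to the integers and raise it to the $q$th power. The result $Y$ satisfies $Y\equiv f\pmod q$ on Boolean inputs, because an integer congruent to 0 or 1 modulo $p$ has its $q$th power congruent to the same value modulo $q$. Obtain $Y'\equiv f'\pmod{q'}$ in the same way, and put
$$\Phi(y,z)=x+\lambda\,(1-zY(y))+\lambda'\,zY'(y).$$

If $z=0$, then $\Phi=x+\lambda$. If $z=1$ and $y\ne0$, then $f(y)=f'(y)$, so $\Phi$ is $x+\lambda$ or $x+\lambda'$ modulo $M$. If $z=1$ and $y=0$, then $\Phi\equiv x\pmod M$. So $g(\Phi)$ depends on $z$ exactly when $y=0$.

The polynomial $\Phi$ has degree $O(j^{4/5})$. Make it multilinear and reduce its coefficients to $\{0,\dots,M-1\}$. For each monomial, let as many voters as its coefficient vote its value. Let all remaining voters vote 0. □

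To finish, suppose that for every $Q$ some rule $g_Q\in\mathcal R$ has no prime-power period at most $Q$. The number of voters of $g_Q$ tends to infinity with $Q$, since any power of two exceeding that number is a period.

If the least periods of the $g_Q$ are unbounded, Lemma 4.5 gives a $(j,1)$-veto in $\mathcal R$ for every $j$. Otherwise $g_Q$ is a restriction of one fixed periodic function for infinitely many $Q$, and that function has no prime-power period. Lemma 4.6 then gives a $(j,O(j^{4/5}))$-veto in $\mathcal R$ for every $j$. In both cases Lemma 4.4 shows that $\mathcal R$ is not beatable. □ (Theorem 3.1)

**Proof of Theorem 3.5:** Suppose such a set is beatable with constant $C$. For any $j$ it contains a nonconstant rule with $k>j$ voters. Use the announcements from the proof of Lemma 4.4. Member $i$ runs clock $i$ for $i\le j$. Member $j+1$ runs the evaluator on the committee's own actions and is decisive in the last round of each block. The other members only keep the position in the block.

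This committee has size at most $k\kappa^{c_1}$, and it ends block $b$ with $F(x_b)$ whatever Player I does. The same distinguisher shows that $\kappa^j<(4Lk\kappa^{c_1})^C$ for all large $\kappa$. This is false when $j>2Cc_1$. □

## 5 Open Questions

The strategy of [FW94] against one automaton is deterministic and loses only polynomially many rounds in the whole infinite game. Ours has neither property.

- Does the first part of Theorem 3.1 hold for a deterministic Player I?
- Can a polynomial-time Player I lose only polynomially many rounds in total against a parity committee?
- Our lower bounds force an inverse polynomial fraction of losses. Can a majority committee force a constant fraction for superpolynomially many rounds?
- What is the classification when the rule may depend on who cast each vote?

We would also like to know whether the degree in Theorem 3.3 can be lowered to $O(\sqrt j)$, the degree achieved in [BBR94] with more nonzero values.
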